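# On the Kantorovich condition for weighted means of the Chebyshev and the Halley methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iterations that give weight $\alpha\in[0,2]$ to Halley's method and weight $1-\alpha$ to Chebyshev's method, for operators between Banach spaces whose second derivative is bounded and Lipschitz continuous on a suitable ball. Let $h$ be the Kantorovich parameter and $\nu$ the normalized Lipschitz constant. For small $\nu$, majorizing polynomials give convergence when the margin $1-2h$ is at least of order $\nu$. We prove that, for small $\nu$ and $0<\alpha\le2$, a margin $\exp(-c\alpha/(\nu^2\log(1/\nu)))$ is enough, whereas the smallest admissible margin for Chebyshev's method lies between $e^{-C/\nu}$ and $e^{-c/\nu}$. Hence, for small $\nu>0$, the best Kantorovich constant of Halley's method is strictly larger than that of Chebyshev's. We also give error bounds and an explicit criterion valid for every $\nu$.

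*Mathematics Subject Classification:* 47J25, 65J15.

*Key words and phrases:* Chebyshev's method, Halley's method, semilocal convergence, Kantorovich condition, Fisher information.

## 1. Introduction

Let $X,Y$ be Banach spaces, $\Omega\subseteq X$ an open convex set, and $F:\Omega\to Y$ twice Fréchet differentiable. To approximate a solution of
$$F(x)=0,\tag{1}$$
Ezquerro and Hernández [4] studied the iterations
$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n+\tfrac12\,g(L_F(x_n))L_F(x_n)(y_n-x_n),\tag{2}$$
where
$$L_F(x)=F'(x)^{-1}F''(x)F'(x)^{-1}F(x),\qquad g(L)=I+\tfrac\alpha2L\left(I-\tfrac12L\right)^{-1}.$$
Chebyshev's method is the case $\alpha=0$, and Halley's is the case $\alpha=1$.

Let $\beta$, $\eta$ and $M$ be bounds for $F'(x_0)^{-1}$, $F'(x_0)^{-1}F(x_0)$ and $F''$, and let $N$ be a Lipschitz constant of $F''$. Put
$$h=\beta M\eta,\qquad \nu=\frac{N}{\beta M^2}.$$
Newton's method converges if $2h\le1$ [8], and (1) may have no solution if $2h>1$. We call $1-2h$ the *margin*.

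For $0\le\alpha<2$, the main theorem of [4] requires a margin of at least $1-(1+(1+\alpha)\nu/3)^{-1/2}$. Unless $\alpha$ is $0$ or $1$, it requires a positive margin even when $\nu=0$. Cubic and more general majorants ([5], [7], [10]) give, in terms of the same data, the threshold
$$h=\frac{2(1+2s)}{3(1+s)^2},\qquad s=\sqrt{1+2\nu},\tag{3}$$
whose margin is about $\nu/3$ for small $\nu$. Recurrence relations [1] provide another approach, which also covers small $h$ without any Lipschitz condition [6]. We know of no published criterion for (2) with a margin $o(\nu)$.

Our first goal is to reduce the margin. For $\alpha\in[0,2]$, Theorem 2.1 shows that $\min\{1/4,(1+\alpha)\nu/20\}$ is always enough, provided $\Omega$ contains the closed ball of radius $\eta$ about $y_0$. When $\nu$ is small, $e^{-c/\nu}$ is enough. The main point is that, for $\alpha>0$ and small $\nu$, so is
$$\exp\left(-\frac{c\,\alpha}{\nu^2\log(1/\nu)}\right).$$

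Our second goal is to compare the two classical methods. In [4] Halley's method is preferred because of its error bounds, but the convergence condition obtained there is more restrictive for Halley's method than for Chebyshev's. We show in Section 3 that Chebyshev's method can break down with a margin $e^{-C/\nu}$. For small $\nu>0$ the optimal conditions are therefore ordered the other way.

Instead of majorizing (2) directly, we compare it with a two-point iteration that converges whenever $2h\le1$. The difference between the two sequences is measured by a kind of Fisher information, which contracts when $\alpha>0$.

We do not treat the range $-15<\alpha<0$ of [4], and we do not compute the absolute constant $c$. For $\alpha>0$ we prove no lower bound for the margin.

## 2. A Kantorovich theorem with a small margin and error bounds

Let $\alpha\in[0,2]$, $\beta,M,\eta>0$ and $N\ge0$. We assume:

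- **(I)** $x_0\in\Omega$, and $F'(x_0)^{-1}$ exists with $\|F'(x_0)^{-1}\|\le\beta$.
- **(II)** $\|F''(x)\|\le M$ on $\Omega$.
- **(III)** $\|F''(x)-F''(y)\|\le N\|x-y\|$ on $\Omega$.
- **(IV)** $\|F'(x_0)^{-1}F(x_0)\|\le\eta$.
- **(V)** One of the following holds:
  - (V₁) $1-2h\ge\min\{1/4,\ (1+\alpha)\nu/20\}$;
  - (V₂) $0<\nu\le c$ and $1-2h\ge\exp(-c/\nu)$;
  - (V₃) $\alpha>0$, $0<\nu\le c$ and $1-2h\ge\exp\big(-c\alpha/(\nu^2\log(1/\nu))\big)$.

Write $B(x,r)$ for the open ball, and put
$$\delta=\sqrt{1-2h},\qquad t^*=\frac{1-\delta}{\beta M},\qquad t^{**}=\frac{1+\delta}{\beta M},\qquad q=\frac{9-\alpha}{24}\in\left[\tfrac7{24},\tfrac38\right].$$

**Theorem 2.1.** *There is an absolute constant $c\in(0,1/3)$ with the following property. Let $\alpha\in[0,2]$, assume* (I)–(V)*, and suppose that $D=\overline{B(y_0,\eta)}\subset\Omega$. Then the sequences* (2) *are well defined, remain in $D$, and converge to a solution $x^*\in\overline{B(x_0,t^*)}$ of* (1)*. No other solution lies in $B(x_0,t^{**})\cap\Omega$.*

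The iteration is affine invariant, so we may replace $F$ by $x\mapsto\beta MF'(x_0)^{-1}F(x_0+x/(\beta M))$. In all the proofs, therefore,
$$x_0=0,\quad F'(0)=I,\quad \|F(0)\|\le h,\quad \|F''\|\le1,\quad D=\overline{B(y_0,h)},$$
and $F''$ has Lipschitz constant $\nu$. Unless otherwise stated, the constants in $O(\cdot)$ are absolute.

For $x\in\Omega$ with $\|x\|<1$, write $\Gamma=F'(x)^{-1}$, $u=-\Gamma F(x)$ and $y=x+u$. The Banach lemma and Taylor's formula give, for every $\xi\in\Omega$,
$$\|\Gamma\|\le\frac1{1-\|x\|},\qquad \|y-\xi\|\le\frac{\|F(\xi)\|+\frac12\|x-\xi\|^2}{1-\|x\|}.\tag{4}$$
If $y\in\Omega$, put
$$A_s=-F''(x+su),\qquad P=\int_0^1A_s\,ds,\qquad Q=2\int_0^1(1-s)A_s\,ds,$$
$$L=\Gamma A_0(u,\cdot),\qquad K=I-\Gamma F'(y)=\Gamma P(u,\cdot),\qquad v=-\Gamma F(y)=\tfrac12\Gamma Q(u,u).$$
Thus $L=L_F(x)$. We say that $x$ has *type* $(\mu,\lambda)$, where $\lambda<2$, if $x,y\in\Omega$, $\|\Gamma\|\le1/\mu$ and $\|u\|\le\lambda\mu$. Then $\|L\|,\|K\|\le\lambda$ and $\|v\|\le\lambda^2\mu/2$, and we can define
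$$\Phi(x)=y+\tfrac12g(L)Lu,\qquad \Psi(x)=y+g(K)v.$$
Iteration (2) is $x_{n+1}=\Phi(x_n)$. For $\alpha=0$, $\Psi$ is the classical two-step Newton method with frozen derivative ([11], [12]). Replacing $F''$ by differences of $F'$ is also a familiar device; see [3].

We have $g(\lambda)=\sum g_k\lambda^k$ with $g_0=1$ and $g_k=\alpha2^{-k}$ for $k\ge1$. Since $\alpha\in[0,2]$, the numbers $f_k=g_k-g_{k+1}$ are nonnegative, and
$$1-(1-\lambda)g(\lambda)=\sum_{k\ge0}f_k\lambda^{k+1}.\tag{5}$$
Define
$$m_0=1,\qquad \ell_n=\tfrac12\left(1-\delta^2/m_n^2\right),\qquad m_{n+1}=m_n\left(1-\ell_n-\tfrac12\ell_n^2g(\ell_n)\right).$$
The sequence $1-m_n$ is the scalar sequence of [4] for the polynomial $t^2/2-t+h$.

We need six lemmas. The first two concern this sequence and the iteration $\Psi$.

**Lemma 2.2.** *For all $n$ we have $0<\ell_n\le\frac12$, $qm_n\le m_{n+1}<m_n$, $\delta^2<m_n^2\le\delta^2+q^{2n}$, and*
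$$\ell_{n+1}m_{n+1}^2=m_n^2\Big[\tfrac12\sum_kf_k\ell_n^{k+3}+\tfrac18\ell_n^4g(\ell_n)^2\Big].\tag{6}$$

*Proof.* We have $\ell_0=h$. On $[0,\frac12]$ the function $1-\ell-\frac12\ell^2g(\ell)$ decreases from $1$ to $q$. By (5), the bracket in (6) equals $\ell-\frac12+\frac12(1-\ell-\frac12\ell^2g(\ell))^2$ at $\ell=\ell_n$, which proves (6). The bracket is a power series with nonnegative coefficients, no constant term, and value $q^2/2$ at $\frac12$. It therefore lies in $(0,q^2\ell_n]$. Thus $0<m_{n+1}^2-\delta^2\le q^2(m_n^2-\delta^2)$, and induction finishes the proof. □

**Lemma 2.3.** *The sequence $\xi_0=0$, $\xi_{n+1}=\Psi(\xi_n)$ is well defined, $\xi_n$ and $y(\xi_n)$ lie in $D$, and $\xi_n$ has type $(m_n,\ell_n)$. Moreover,*
$$\|\xi_n\|\le1-m_n,\qquad \|F(\xi_n)\|\le\ell_nm_n^2,\qquad \|\xi_{n+1}-\xi_n\|\le m_n-m_{n+1},\tag{7}$$
$$\overline{B(\xi_n,m_n-\delta^2)}\subset D\qquad(n\ge1).\tag{8}$$
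*The limit $x^*$ of this sequence solves* (1)*, $\|x^*-\xi_n\|\le m_n-\delta$, and there is no other solution in $B(0,1+\delta)\cap\Omega$.*

*Proof.* We use induction. The first two bounds in (7) give $\|\Gamma\|\le1/m_n$ and $\|u\|\le\ell_nm_n\le m_n-\delta^2$ at $\xi_n$. Hence $y\in D$, by (8) if $n\ge1$ and trivially if $n=0$. Also $\|g(K)v\|\le\frac12\ell_n^2g(\ell_n)m_n$, which gives the third bound. Summing these estimates,
$$\|\xi_{n+1}\|\le1-m_{n+1},\qquad \|\xi_{n+1}-y_0\|\le1-h-m_{n+1}=h-(m_{n+1}-\delta^2).$$
This proves (8) for $n+1$. By (5),
$$F(y)+F'(y)g(K)v=-\sum_kf_kP(u,K^kv).$$
The left side differs from $F(\xi_{n+1})$ by at most $\frac12\|g(K)v\|^2$, so (6) gives $\|F(\xi_{n+1})\|\le\ell_{n+1}m_{n+1}^2$.

Since $m_n\to\delta$, the sequence converges to a zero $x^*$ with the stated bound. If $x\in\Omega$ is a zero with $\|x\|<1+\delta$, the mean of $F'$ over $[x^*,x]$ is within $(\|x^*\|+\|x\|)/2<1$ of $I$. It is invertible, and so $x=x^*$. □

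Next we compare $\Phi$ with $\Psi$. Put
$$\phi(\lambda)=\tfrac12\sum_{k\ge0}\big((k+3)f_k+kg_k\big)\lambda^{k+2},\qquad \psi(\lambda)=\tfrac16\lambda^3g(\lambda)+\tfrac14\lambda^4g'(\lambda).$$
Both functions increase on $[0,2)$, and direct calculation gives
$$\phi(\tfrac12)=q,\qquad \psi(\tfrac12)=(1+\alpha)/48.$$

**Lemma 2.4.** *Let $x$ have type $(\mu,\lambda)$. For $z\in X$ put $T=\Gamma A_0(z,\cdot)$. Then*
$$\Psi'(x)z=\sum_kf_kK^k\Gamma P(u,Tu)+\sum_{i,j}f_{i+j}K^iTK^jv+\sum_{i,j}g_{i+j+1}K^i\Gamma A_1(Tu,K^jv),\tag{9}$$
$$\Phi(x)-\Psi(x)=\tfrac12g(L)\Gamma(A_0-Q)(u,u)+\sum_{i,j}g_{i+j+1}L^i\Gamma(A_0-P)(u,K^jv),\tag{10}$$
*where all indices start at $0$. In particular, $\|\Psi'(x)\|\le\phi(\lambda)$ and $\|\Phi(x)-\Psi(x)\|\le\nu\mu^2\psi(\lambda)$.*

*Proof.* The derivatives in the direction $z$ are
$$\dot\Gamma=T\Gamma,\quad \dot y=Tu=Lz,\quad \dot v=Tv-(I-K)Tu,\quad \dot K=-T+TK+\Gamma A_1(Tu,\cdot).$$
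Substitute them in $\dot\Psi=\dot y+g(K)\dot v+\sum g_{i+j+1}K^i\dot KK^jv$. By (5), the terms $Tu-g(K)(I-K)Tu$ form the first sum in (9). The total coefficient of $K^iTK^jv$ is $g_{i+j}-g_{i+j+1}$. This proves (9).

Formula (10) is the expansion of $g(L)(\frac12Lu-v)+(g(L)-g(K))v$. The bounds follow term by term from $\|T\|\le\|z\|/\mu$, $\|A_0-Q\|\le\nu\|u\|/3$ and $\|A_0-P\|\le\nu\|u\|/2$. □

Whenever $x_n$ is defined, write $\rho_n=\|x_n-\xi_n\|$ and $\varepsilon_n=\rho_n/m_n$.

**Lemma 2.5.** *Let $\delta\le\frac12$ and $\varepsilon_n\le\frac14$. Then $x_n,y_n\in D$, the point $x_{n+1}$ is defined, and*
$$\rho_{n+1}\le\phi(\lambda_n)\rho_n+\nu m_n^2\psi(\lambda_n),\qquad \lambda_n=\frac{\ell_n+1/2}{(1-\varepsilon_n)^2}-\frac12\le\frac{23}{18}.\tag{11}$$
*If also $\nu\le1$, then*
$$x_{n+1}-\xi_{n+1}=\Psi'(\xi_n)(x_n-\xi_n)+(\Phi-\Psi)(\xi_n)+O\big(m_n(\varepsilon_n^2+\nu\varepsilon_n)\big).\tag{12}$$

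*Proof.* Since $\varepsilon_0=0$, the case $n=0$ follows from Lemmas 2.3 and 2.4. Let $n\ge1$. As $h\ge\frac38$, we have $m_n\le1-h-h^2/2<\frac35$. Take $x\in[\xi_n,x_n]$ with $\|x-\xi_n\|=sm_n$. Then $sm_n\le m_n-\delta^2$, and (4) gives
$$\|y-\xi_n\|\le m_n\frac{\ell_n+s^2/2}{1-s}\le\frac{17}{24}m_n-\frac{2\delta^2}{3m_n}\le m_n-\delta^2.$$
So $x,y\in D$ by (8). From $\|u\|\le sm_n+\|y-\xi_n\|$ we see that $x$ has type $((1-s)m_n,\lambda_n)$. Lemma 2.4 and the mean value inequality give (11).

On the same segment, $m_n\Gamma$ and $u/m_n$ are $O(1)$ and vary by $O(\varepsilon_n)$, by the formulas for $\dot\Gamma$ and $\dot y$. Each $A_s$ varies by $O(\nu\varepsilon_n)$. Hence $K$, $L$ and $v/m_n$ vary by $O(\varepsilon_n)$, while $A_0-P$ and $A_0-Q$ are $O(\nu)$ and vary by $O(\nu\varepsilon_n)$.

The series (9) and (10) converge geometrically, because $\|K\|,\|L\|\le23/18<2$. It follows that $\Psi'$ varies by $O(\varepsilon_n)$ and $\Phi-\Psi$ by $O(m_n\nu\varepsilon_n)$ on the segment. This proves (12). □

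When $\ell_n$ is close to $\frac12$, (11) gives no decrease of $\varepsilon_n$. To obtain one, we measure perturbations in a different way.

A pair $(e,\dot e)$ of elements of a Banach space has *class* $(r,\iota)$, where $r>0$, if there is a discrete random pair $(Z,S)$, with $Z$ in that space and $S$ real, such that
$$\|Z\|\le r,\qquad \mathbb ES=0,\qquad \mathbb ES^2\le\iota,\qquad \mathbb EZ=e,\qquad \mathbb E(SZ)=\dot e.$$
Here $S$ plays the role of a score function. The rules below are versions of the Cramér–Rao inequality and of the standard additivity and convexity of Fisher information (cf. [9]).

**Lemma 2.6.**

(a) *If $(e,\dot e)$ has class $(r,\iota)$, then $\|\dot e\|\le r\sqrt\iota$, and $(te,tw\dot e)$ has class $(tr,w^2\iota)$ for $t>0$, $w\in\mathbb R$. If $\|e\|\le r$, then $(e,0)$ has class $(r,0)$.*

(b) *If $(e_i,\dot e_i)$ has class $(r_i,\iota_i)$ and $\Pi$ is multilinear of norm at most $1$, then*
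$$\Big(\Pi(e_1,\dots,e_k),\ \sum_i\Pi(e_1,\dots,\dot e_i,\dots,e_k)\Big)$$
*has class $(\prod r_i,\sum\iota_i)$.*

(c) *For finitely or countably many such pairs in one space, with $r=\sum r_i<\infty$ and $\sum r_i\iota_i<\infty$, the pair $(\sum e_i,\sum\dot e_i)$ has class $(r,\sum r_i\iota_i/r)$.*

(d) *If $e=te_1+(1-t)e_2$ with $0<t<1$ and $\|e_1\|,\|e_2\|\le1$, then $(e,e_1-e)$ has class $(1,1/t)$.*

*Proof.* For (a), use the Cauchy–Schwarz inequality and the pairs $(tZ,wS)$ and $(e,0)$. For (b), take the $(Z_i,S_i)$ independent, and put $Z=\Pi(Z_1,\dots,Z_k)$ and $S=\sum S_i$. For (c), choose $i$ with probability $r_i/r$ and take $(rZ_i/r_i,S_i)$. For (d), take $(e_1,(1-t)/t)$ with probability $t$, and $(e_2,-1)$ otherwise. □

Put $d_n=\xi_{n+1}-\xi_n$ and $\Delta_n=m_n-m_{n+1}$. For $n\ge1$ and $z\in X$ define
$$|z|_n=\inf\big\{t\ge0:\ (d_{n-1},z)\text{ has class }(\Delta_{n-1},\,t^2m_n/\Delta_{n-1})\big\}\in[0,\infty].$$
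Then
$$\|z\|\le2m_n|z|_n,\qquad |z_1+z_2|_n\le|z_1|_n+|z_2|_n.\tag{13}$$
The first inequality follows from (a) and $\Delta_{n-1}\le\frac{17}7m_n$. For the second, apply (a) and (c) to $(td_{n-1},z_1)$ and $((1-t)d_{n-1},z_2)$, and note that $\inf_{0<t<1}(\iota_1/t+\iota_2/(1-t))=(\sqrt{\iota_1}+\sqrt{\iota_2})^2$.

The next lemma is where the case $\alpha>0$ differs from Chebyshev's method.

**Lemma 2.7.** *Let $0<\alpha\le2$ and $0<\nu<1$.*

(i) *For $n\ge1$ and $z\in X$ there is $z'\in X$ with*
$$z'=\Psi'(\xi_n)z+O(\nu\|z\|),\qquad |z'|_{n+1}\le\left(1-\frac\alpha{24}\right)|z|_n.$$

(ii) *For $n\ge0$ there is $\zeta_n\in X$ with*
$$\zeta_n=(\Phi-\Psi)(\xi_n)+O(\nu^2m_n),\qquad |\zeta_n|_{n+1}\le\sqrt{2/\nu}.$$

*Proof.* Evaluate $\Gamma,u,K,v,P,Q$ at $\xi_n$, and write $m=m_n$, $\ell=\ell_n$. We shall apply Lemma 2.6(c) to the decomposition
$$d_n=u+\sum_kg_kK^kv,\qquad \Delta_n=\ell m+\sum_k\tfrac12g_k\ell^{k+2}m.\tag{14}$$

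(i) Let $\bar A$ be the mean of $-F''$ over $[\xi_{n-1},\xi_n]$, and put $\bar T=\Gamma\bar A(z,\cdot)$. Define
$$z'=\sum_kf_kK^k\Gamma Q(u,\bar Tu)+\sum_{i,j}f_{i+j}K^i\bar TK^jv+\sum_{i,j}g_{i+j+1}K^i\Gamma P(\bar Tu,K^jv).$$
The maps $\bar A,A_0,A_1,P,Q$ are means of $-F''$ over subsets of $D$, whose diameter is at most $1$. Any two of them differ by at most $\nu$. Comparison with (9) gives $z'=\Psi'(\xi_n)z+O(\nu\|z\|)$.

We may suppose that $|z|_n<\infty$. Let $t>|z|_n$ and $\Gamma_-=F'(\xi_{n-1})^{-1}$. Since $F'(\xi_n)=F'(\xi_{n-1})-\bar A(d_{n-1},\cdot)$,
$$\Gamma=\sum_{k\ge0}\big(\Gamma_-\bar A(d_{n-1},\cdot)\big)^k\Gamma_-.$$
Vary $d_{n-1}$ in the direction $z$, keeping $\Gamma_-$ and $\bar A$ fixed. The derivative of the sum is $\bar T\Gamma$. By Lemma 2.6(b), the $k$th term and its derivative form a pair of class
$$\big(\Delta_{n-1}^k/m_{n-1}^{k+1},\ kt^2m/\Delta_{n-1}\big).$$
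The first entries add up to $1/m$, and the mean of $k$ with these weights is $\Delta_{n-1}/m$. Hence $(\Gamma,\bar T\Gamma)$ has class $(1/m,t^2)$. By (7), $(u,\bar Tu)$ then has class $(\ell m,t^2)$.

Put $w_k=f_k/g_k\in[0,1]$ and
$$\dot K_k=w_k\bar TK+\Gamma P(\bar Tu,\cdot),\qquad \dot v_k=w_k\big(\bar Tv+\Gamma Q(u,\bar Tu)\big).$$
By Lemma 2.6(a),(b), the pair $(K,\dot K_k)$ has class $(\ell,(w_k^2+1)t^2)$, and $(v,\dot v_k)$ has class $(\frac12\ell^2m,3w_k^2t^2)$. In (14), pair $u$ with $0$, and pair $g_kK^kv$ with
$$g_k\Big(K^k\dot v_k+\sum_{i+j=k-1}K^i\dot K_kK^jv\Big).$$
These vectors add up to $z'$. Lemma 2.6(b),(c) now yields
$$m_{n+1}|z'|_{n+1}^2\le mt^2\sum_k\tfrac12g_k\big((k+3)w_k^2+k\big)\ell^{k+2}.$$
The last sum is largest at $\ell=\frac12$. There it would equal $\phi(\frac12)=q$ if each $w_k^2$ were replaced by $w_k$. Since $g_1=\alpha/2$ and $w_1=\frac12$, the term $k=1$ alone is smaller by $\alpha/32$. Using $m_{n+1}\ge qm$ and $q\le\frac38$, we obtain $|z'|_{n+1}^2\le(1-\alpha/12)t^2$. This proves (i).

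(ii) Let $P^\nu$ and $Q^\nu$ be the means of $A_s$ over $0\le s\le\nu$ with respect to $ds$ and $2(1-s)\,ds$. Both are within $\nu^2$ of $A_0$. Both measures give mass at least $\nu$ to $[0,\nu]$, so $(P,P^\nu-P)$ and $(Q,Q^\nu-Q)$ have class $(1,1/\nu)$ by Lemma 2.6(d). Define
$$\zeta_n=\tfrac12g(K)\Gamma(Q^\nu-Q)(u,u)+\sum_{i,j}g_{i+j+1}K^i\Gamma(P^\nu-P)(u,K^jv).$$
Since $L-K$, $A_0-P$ and $A_0-Q$ are $O(\nu)$, formula (10) gives the first assertion.

The vector $\zeta_n$ is the derivative of the expression for $d_n$ in (14) when $P$ and $Q$ vary in the directions $P^\nu-P$ and $Q^\nu-Q$, with $\Gamma$ and $u$ fixed. The $k$th term contains $k+1$ such factors. Therefore
$$m_{n+1}|\zeta_n|_{n+1}^2\le\frac m\nu\sum_k\tfrac12(k+1)g_k\ell^{k+2}\le\frac m{8\nu}\Big(1+\frac{7\alpha}9\Big)\le\frac{2m_{n+1}}\nu.\qquad\square$$

**Proof of Theorem 2.1.** By Lemma 2.3, only the assertions about $x_n$ and $y_n$ remain.

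*Step 1: points near the solution.* Let $0<\delta\le\frac12$ and $\|x-x^*\|=e=\vartheta\delta/3$ with $\vartheta\le1$. Letting $n\to\infty$ in (8) shows that $\overline{B(x^*,\delta/2)}\subset D$. By (4), $\|y-x^*\|\le\vartheta e/4$. So $x,y\in D$, $\|u\|\le5e/4$, and $x$ has type $(2\delta/3,5\vartheta/8)$. As $g(\frac58)\le\frac{21}{11}$,
$$\|\Phi(x)-x^*\|\le\Big(\frac14+\frac12\cdot\frac{21}{11}\cdot\frac58\cdot\frac54\Big)\vartheta e\le\frac{\vartheta^2\delta}3.\tag{15}$$
Thus, once an iterate enters $B(x^*,\delta/3)$, both sequences stay in $D$ and converge to $x^*$.

*Step 2: the case $\delta\ge\frac12$.* Increase $M$ until $h=\frac38$. In the original variables this changes neither $D$ nor any of the sequences $x_n,y_n,\xi_n$. After normalization,
$$\|x_1-y_0\|\le\tfrac12h^2g(h)<0.103,\qquad 1-\|x_1\|>0.52.$$
Also $\|F(y_0)\|\le h^2/2$ and $\|x^*-y_0\|\le\frac18$, so $\|x_1-x^*\|<0.228$. Inequality (4), with $\xi=y_0$ and with $\xi=x^*$, gives $\|y_1-y_0\|<0.146$ and $\|y_1-x^*\|<0.05$. Hence $x_1,y_1\in D$, and $x_1$ has type $(\frac12,\frac12)$. It follows that
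$$\|x_2-x^*\|<0.05+\tfrac5{48}<0.155<\tfrac16,$$
and Step 1 applies.

From now on let $\delta<\frac12$. If $\nu=0$, then $\Phi=\Psi$ and Lemma 2.3 gives the result. If $\nu>0$, then $\delta>0$, and it suffices to prove that $\varepsilon_n\le\frac14$ for all $n$. Indeed, Lemma 2.5 then keeps the iterates in $D$, and
$$\|x_n-x^*\|\le\tfrac54m_n-\delta.\tag{16}$$
The right side tends to $\delta/4$, so Step 1 applies.

*Step 3: a trapping condition, and the case* (V₁). Suppose that, for some $j\ge1$,
$$4\rho_jm_j\le\delta^2,\qquad (1+\alpha)\nu m_j^3\le7\delta^2.\tag{17}$$
Put $\bar\rho=\delta^2/(4m_j)$. If $n\ge j$ and $\rho_n\le\bar\rho$, then $\varepsilon_n\le\delta^2/(4m_n^2)\le\frac14$. Moreover $\ell_n+\frac12\le1-2\varepsilon_n$, so $\lambda_n\le\frac12$. By (11),
$$\rho_{n+1}\le\tfrac38\bar\rho+\tfrac1{48}(1+\alpha)\nu m_j^2\le\left(\tfrac38+\tfrac7{12}\right)\bar\rho<\bar\rho.$$
Thus (17) implies $\varepsilon_n\le\frac14$ for all $n\ge j$.

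Under (V₁) we have $(1+\alpha)\nu\le20\delta^2$. Since $\rho_1\le(1+\alpha)\nu/48$ and $m_1<\frac35$, condition (17) holds with $j=1$.

*Step 4: the case* (V₂). Let $\nu\le c$, and let $n_*$ be the least $n$ with $q^n\le\delta$. Then
$$1\le n_*\le2\log(1/\delta^2),\qquad m_{n_*}^2\le2\delta^2,\qquad m_n\le\sqrt2\,q^n\quad(n<n_*).$$
If $\varepsilon_n\le\frac18$ for all $n\le n_*$, then (17) holds with $j=n_*$, and we are done.

In (11) we have $\lambda_n\le\frac12+O(\varepsilon_n)$. As $\phi(\frac12)=q\le m_{n+1}/m_n$, there is an absolute $C_1\ge1$ such that
$$\varepsilon_{n+1}\le\varepsilon_n+C_1(\varepsilon_n^2+\nu q^n)\qquad\text{if }n<n_*\text{ and }\varepsilon_n\le\tfrac14.$$
By induction and summation, for $j\le n_*$,
$$\varepsilon_j+2C_1\nu q^j\le\theta\le\tfrac1{16}\quad\Longrightarrow\quad \varepsilon_n\le2\theta\ \text{ for }\ j\le n\le\min\Big\{n_*,\,j+\frac1{4C_1\theta}\Big\}.\tag{18}$$
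Take $j=0$ and $\theta=2C_1\nu$, which is allowed if $c$ is small. With $c_1=1/(8C_1^2)$ we get
$$\varepsilon_n\le4C_1\nu\le\tfrac18\qquad\text{for }n\le\min\{n_*,c_1/\nu\}.\tag{19}$$
This finishes the proof whenever $n_*\le c_1/\nu$. In particular it covers (V₂), provided $2c\le c_1$.

*Step 5: the case* (V₃). Put $\Lambda=\log(1/\nu)>1$. By Step 4 we may assume that
$$\frac{c_1}\nu<n_*\le\frac{2c\alpha}{\nu^2\Lambda}.\tag{20}$$
Let $n_0=\lceil2\Lambda\rceil$ and $n_1=n_0+\lceil96\Lambda/\alpha\rceil$. Then $q^{n_0}\le\nu$ and $n_1\le104\Lambda/\alpha$. By (20), $\Lambda/\alpha<2c/(c_1\nu)$. So, if $c$ is small, $n_1\le c_1/\nu<n_*$, and (19) holds for $n\le n_1$.

Using Lemma 2.7, define $z_0=z_0'=0$ and
$$z_{n+1}=z_n'+\zeta_n\quad(n<n_0),\qquad z_{n+1}=z_n'\quad(n_0\le n<n_1).$$
By (13) and the contraction in Lemma 2.7(i),
$$\frac{\|z_{n_1}\|}{m_{n_1}}\le2n_0\sqrt{2/\nu}\,\Big(1-\frac\alpha{24}\Big)^{n_1-n_0}\le2n_0\sqrt{2/\nu}\;\nu^4=O(\nu^2).$$

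Put $r_n=\|x_n-\xi_n-z_n\|/m_n$, so that $\|z_n\|\le(\varepsilon_n+r_n)m_n$. For $n_0\le n<n_1$, Lemma 2.4 gives $(\Phi-\Psi)(\xi_n)=O(\nu m_n^2)=O(\nu^2m_n)$. Now subtract the recursion for $z_n$ from (12). Since $\|\Psi'(\xi_n)\|\le q\le m_{n+1}/m_n$ and $\varepsilon_n=O(\nu)$, we find
$$r_{n+1}\le(1+O(\nu))\,r_n+O(\nu^2)\qquad(n<n_1).$$
As $r_0=0$ and $n_1\nu\le c_1$, this gives $r_{n_1}=O(n_1\nu^2)$. Consequently
$$\varepsilon_{n_1}+2C_1\nu q^{n_1}\le\theta:=C_2\nu^2\Lambda/\alpha,$$
where $C_2$ is absolute and does not depend on $c$.

By (20), $\theta n_*\le2cC_2$. For small $c$ we therefore have $\theta\le\frac1{16}$ and $n_*\le1/(4C_1\theta)$. Then (18), with $j=n_1$, gives $\varepsilon_n\le\frac18$ for $n_1\le n\le n_*$. Together with (19), this completes the proof. □

The proof also yields error bounds, which we state in the original variables.

**Theorem 2.8.** *Assume the hypotheses of Theorem* 2.1*.*

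(a) *If $\delta<\frac12$, then $\beta M\|x^*-x_n\|\le\frac54q^n+\frac14\delta$ for all $n$. If moreover $q^j\le\delta/4$, then*
$$\beta M\|x^*-x_n\|\le\frac\delta3\Big(\frac78\Big)^{2^{n-j}},\qquad n\ge j.$$

(b) *If $\delta\ge\frac12$, then $\|x^*-x_n\|\le\frac49\eta\,(0.93)^{2^{n-2}}$ for $n\ge2$.*

(c) *If $\delta>0$, the convergence is at least cubic.*

*Proof.* The first bound follows from (16) and $m_n\le\delta+q^n$. If $q^j\le\delta/4$, then $m_j\le\frac{33}{32}\delta$. So (16) allows us to iterate (15) from $x_j$ with $\vartheta\le\frac78$, which proves (a). In Step 2 we may iterate (15) from $x_2$ with $\vartheta\le0.93$, which proves (b).

For (c), let the constants depend on the problem. Points $x$ near $x^*$ have type $(\delta/2,O(\|x-x^*\|))$. Since $\Psi(x^*)=x^*$, $\phi(\lambda)=O(\lambda^2)$ and $\psi(\lambda)=O(\lambda^3)$, Lemma 2.4 gives $\|\Phi(x)-x^*\|=O(\|x-x^*\|^3)$. □

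**Remark 1.** For $0\le\alpha<2$ and every $\nu>0$, the explicit condition (V₁) is already strictly weaker than the numerical condition of [4]. Indeed, with $b=(1+\alpha)\nu$, the function $1-(1+b/3)^{-1/2}$ is increasing and concave, and exceeds $\frac14$ at $b=5$.

Condition (V₁) also improves on (3). The margin there is $2\nu(3s+1)/(3(1+s)^3)$. It increases with $\nu$, its ratio to $\nu$ decreases, and it exceeds $\frac14$ at $\nu=\frac53$. The theorems behind (3) need a bound for $F''$ only at $x_0$, however, so they cover some problems that ours does not.

Our ball $D$ is the one required in [4] when the criterion of [4] holds with equality. Otherwise the ball in [4] is smaller.

**Remark 2.** The statement of [4] needs a correction near $\alpha=-15$. On $\mathbb R^3$ with the $\ell^1$ norm, take $x_0=0$ and
$$F(r,s,t)=\big(r-\tfrac15,\ s-\tfrac12r^2,\ t-r(s+t)\big).$$
Then $\beta=M=1$, $N=0$, $\eta=\frac15$ and $x_1=(\frac15,\frac1{50},\frac\alpha{450})$. As $\alpha\to-15$, $\|x_1\|$ tends to $0.2533\ldots$, while the radius of the ball about $x_0$ asserted in [4] to contain $x_1$ tends to $0.2517\ldots$.

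## 3. Example

We now show that Chebyshev's method admits no condition like (V₃).

**Theorem 3.1.** *For every $\nu\in(0,1]$ there are a finite-dimensional normed space $X$ and an operator $F:X\to X$ satisfying* (I)–(IV)*, with $\beta=M=1$, $N=\nu$ and*
$$1-2h\ge e^{-70000/\nu},$$
*for which Chebyshev's method reaches a point where $F'$ is singular.*

The levels in the construction are suggested by the description of Newton iterates through derivation trees in [2].

*Proof.* Put
$$J_0=\lceil25/\nu\rceil,\quad R=8J_0,\quad J=151R,\quad 1-2h=\delta^2=8^{-J},\quad \varsigma=10^{-5}R^{-2}.$$
The margin is as stated, since $R\le208/\nu$. With $m_n,\ell_n$ as in Lemma 2.2 for $\alpha=0$, let
$$\tau_n=\ell_nm_n,\qquad \omega_n=\tfrac12\ell_n^2m_n,\qquad \kappa_n=\omega_n/m_{n+1}.$$
If $t=\delta^2/m_n^2$, then $\kappa_n=(1-t)^2/(3+6t-t^2)$, so $1-4t\le3\kappa_n\le1$. For $n\le J$ we have $t\le(8/9)^J$, and hence
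$$1-\varsigma\le3\kappa_n\le1.\tag{21}$$

*The operator.* Take the $\ell^1$ norm on the space with basis $U_n^S,V_n^S$, where $0\le n\le J$ and $S\subseteq\{1,2\}$, omitting $U_0^S$ for $S\ne\emptyset$. We call $n$ the level. Define a commutative bilinear product as follows, reading vectors of level $J+1$ as zero:

- $U_n^SU_n^{S'}=V_n^{S\cup S'}$ and $U_n^SV_n^{S'}=U_{n+1}^\emptyset$.
- $V_n^SV_n^{S'}=U_{n+1}^{\{2\}}$ if $1\in S\cap S'$ and $n<J_0$. Otherwise it is $U_{n+1}^\emptyset$.
- $V_{n-1}^SU_n^{S'}=U_n^{S\cup S'}$ and $V_{n-1}^SV_n^{S'}=V_n^{S\cup S'}$.
- Any other product of basis vectors of different levels equals the factor of higher level.

Let $a_n(x)$ and $b_n(x)$ be the sums of the $U_n^S$-coordinates and of the $V_n^S$-coordinates of $x$. Let $a_{n,i}$ and $b_{n,i}$ be the same sums restricted to $S\ni i$. Put $\gamma=1/(\kappa_0R)\le4/R$, and define $\chi$ by
$$\chi(0)=\chi'(0)=0,\qquad \chi''(t)=\max\{\gamma-\nu|t|/2,\,0\}.$$
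Take $x_0=0$ and
$$F(x)=x-hU_0^\emptyset-\tfrac12\,x\cdot x-\chi(a_0(x))\big(V_0^{\{1\}}-V_0^\emptyset\big).$$
The map $-F''(x)$ sends each pair of basis vectors to zero or to a convex combination of basis vectors. Thus $\|F''\|\le1$. Also $F''$ has Lipschitz constant $\nu$, $F'(0)=I$ and $\|F(0)\|=h$.

Write $s_n=1-\sum_{j<n}(a_j+b_j)$. Let $\mathbf 1_{n,i}$ be $1$ if $i=2$ and $n\le J_0$, and $0$ otherwise. For $1\le n\le J$,
$$\begin{aligned}
a_n\circ F&=s_na_n-a_{n-1}b_{n-1}-\tfrac12b_{n-1}^2,\\
b_n\circ F&=s_nb_n-\tfrac12a_n^2,\\
a_{n,i}\circ F&=(s_n+b_{n-1,i})a_{n,i}-b_{n-1,i}a_n-\tfrac12\mathbf 1_{n,i}b_{n-1,1}^2,\\
b_{n,i}\circ F&=(s_n+b_{n-1,i})b_{n,i}-b_{n-1,i}b_n-a_na_{n,i}+\tfrac12a_{n,i}^2.
\end{aligned}\tag{22}$$
At level $0$ the corresponding expressions are $a_0-h$, $b_0-\frac12a_0^2$, $b_{0,1}-\chi(a_0)$ and $b_{0,2}$. This system is triangular, and the diagonal of its derivative is positive when $\|x\|<1$.

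By (6), the equations not involving $i=2$ are solved by the following values, which we call *exact*:
$$a_n=\tau_n,\qquad b_n=\omega_n,\qquad a_{n,1}=\frac{\tau_n\mu_n}{1+\mu_n}\ \ (n\ge1),\qquad b_{n,1}=m_{n+1}\mu_{n+1}.$$
Here $\mu_1=\chi(h)/m_1$ and $\mu_{n+1}=\kappa_n(1-(1+\mu_n)^{-3})$.

*The iterates.* Suppose, for a contradiction, that $\|x_n\|<1$ for all $n\le J+1$. The increments $u=y_n-x_n$ and $w=x_{n+1}-y_n$ solve $F'(x_n)u=-F(x_n)$ and $F'(x_n)w=-\frac12F''(x_n)(u,u)$. So the values of our functionals on them can be computed from (22). Put
$$\theta_{n,i}=\frac{b_{n-1,i}(x_n)}{m_n},\qquad \hat\theta_n=\frac{b_{n-1,1}(y_n)}{m_n},\qquad \sigma_{n,i}=\mathbf 1_{n,i}\frac{\theta_{n,1}(\theta_{n,1}/2-\hat\theta_n)}{\ell_n}.$$

We claim that the following hold at $x_n$, for $n\ge1$:

- $a_j,b_j$ are exact for $j<n$;
- $a_{j,1},b_{j,1}$ are exact for $j\le n-2$;
- all functionals of level at least $n$ vanish.

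This is true for $x_1=hU_0^\emptyset+\omega_0((1-\gamma)V_0^\emptyset+\gamma V_0^{\{1\}})$, and $\theta_{1,1}=1/R$, $\theta_{1,2}=0$.

Assume the claim for some $n\le J$. The functionals listed as exact vanish on $u$ and $w$. At level $n$, (22) gives
$$a_n(u)=\tau_n,\qquad b_n(u)=b_{n,i}(u)=0,\qquad a_{n,i}(u)=\tau_n\frac{\theta_{n,i}-\sigma_{n,i}}{1+\theta_{n,i}},$$
$$a_n(w)=0,\qquad b_n(w)=\omega_n,\qquad a_{n,1}(w)=\tau_n\frac{\hat\theta_n-\theta_{n,1}}{(1+\theta_{n,1})^2},$$
$$m_n(1+\theta_{n,i})\,b_{n,i}(w)=m_n\theta_{n,i}\omega_n+\tau_na_{n,i}(u)-\tfrac12a_{n,i}(u)^2.$$
At higher levels all increments vanish. The last equation simplifies to
$$\theta_{n+1,i}=\kappa_n\left(1-\frac{(1+\sigma_{n,i})^2}{(1+\theta_{n,i})^3}\right).\tag{23}$$

It remains to consider level $n-1$ with $i=1$. For $n=1$, the Newton step makes $b_{0,1}$ exact and $w$ does not change it, so $\hat\theta_1=\mu_1$. For $n\ge2$, all the other variables in the two equations are exact and do not move. The first equation is affine in $a_{n-1,1}$, so the Newton step makes $a_{n-1,1}$ exact. That step leaves $b_{n-1,1}$ above its exact value by
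$$\frac{a_{n-1,1}(u)^2}{2m_{n-1}(1+\mu_{n-1})},$$
and $w$ removes precisely this excess. This proves the claim. Shifting the index, we also obtain
$$\hat\theta_{n+1}=\mu_{n+1}+\frac{\kappa_n}{1+\mu_n}\left(\frac{\theta_{n,1}^2+\hat\theta_n}{(1+\theta_{n,1})^2}-\frac{\mu_n}{1+\mu_n}\right)^2.\tag{24}$$

*Growth.* Since $\chi(h)\le h\gamma^2/\nu$, we have $\mu_1/\theta_{1,1}\le2\gamma/(h\nu)\le\frac1{10}$. For $t\ge0$,
$$\frac{3t}{1+3t}\le1-(1+t)^{-3}\le3t.$$
With (21), (23) and (24), induction gives
$$0\le\mu_n\le\frac1{10R},\qquad 0\le\theta_{n,1}\le\frac1R,\qquad \theta_{n+1,1}\ge\theta_{n,1}-\frac4{R^2},$$
$$0\le\hat\theta_n\le\frac1{10R}+\frac1{3R^2}\le\frac1{8R}.$$
For $n\le J_0$ it follows that $\theta_{n,1}\ge1/(2R)$ and $\sigma_{n,2}\ge1/(8R^2)$.

Put $\pi_n=-\theta_{n,2}$. The coordinates of $x_n$ add up to $1-m_n$, and some of them add up to $-\pi_nm_n$. Hence $\|x_n\|\ge1-m_n+2\pi_nm_n$, and so $\pi_n<\frac12$. Starting from $\pi_1=0$, formula (23) gives $\pi_n\ge0$ and
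$$\pi_{n+1}\ge(1-\varsigma)\big(\pi_n+2\pi_n^2+\tfrac23\sigma_{n,2}\big).$$
For $n\le J_0$ this yields $\pi_{n+1}\ge\pi_n+1/(16R^2)$, so $\pi_{J_0+1}\ge1/(128R)$. For $J_0<n\le J$ it then yields $\pi_{n+1}\ge\pi_n+\frac32\pi_n^2$, and thus
$$\frac1{\pi_{n+1}}\le\frac1{\pi_n}-\frac67.$$
There are more than $150R$ such steps, and $\frac67\cdot150R>128R$. This is the required contradiction.

*Breakdown.* There is therefore a first $n$ with $\|x_n\|\ge1$. Choose a linear functional $\varphi$ with $\|\varphi\|\le1$ and $\varphi(x_n)=1$. Add one more $\ell^1$ coordinate and put
$$\hat F(x,t)=\big(F(x),\ t(1-\varphi(x))\big).$$
This operator satisfies (I)–(IV) with the same constants. Its Chebyshev iterates from the origin are $(x_j,0)$, $j\le n$, and $\hat F'(x_n,0)$ is singular. □

Let $h_\alpha(\nu)$ be the best Kantorovich constant of (2). That is, it is the supremum of the numbers $\bar h$ such that (2) is well defined and converges to a solution for every problem satisfying (I)–(IV) and $D\subset\Omega$, with the given $\nu$ and with $h\le\bar h$. Theorems 2.1 and 3.1 give the comparison announced in the introduction.

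**Corollary 3.2.** *For $0<\nu\le c$ and $0<\alpha\le2$,*
$$e^{-70000/\nu}\le1-2h_0(\nu)\le e^{-c/\nu},\qquad 1-2h_\alpha(\nu)\le\exp\left(-\frac{c\,\alpha}{\nu^2\log(1/\nu)}\right).$$
*In particular, for each $\alpha\in(0,2]$, including Halley's method, $h_\alpha(\nu)>h_0(\nu)$ for all sufficiently small $\nu>0$.*
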